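\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{A Short Proof of the Joint Typicality Bounds for Permuted I.I.D. Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph matching, one needs to know how likely correlated sequences are to remain jointly typical after they are permuted. For $k\geq 2$ correlated i.i.d.\ sequences on finite alphabets, Shirani, Garg and Erkip bounded this probability using the divergence between the joint distribution and a mixture of products of its marginals. This paper gives a short, self-contained proof which treats all $k$ and all permutations at once. It uses Markov's inequality and the inequality of arithmetic and geometric means, with no cycle decomposition, partition into independent subsequences, or counting of types. The original bounds are obtained, without their $O(\frac{\log n}{n})$ term, whenever the typicality parameter $\epsilon$ is below a threshold depending only on the joint distribution. An example shows that they are false for unrestricted $\epsilon$. With a corrected coefficient of $\epsilon$, they are proved for every $\epsilon$. The same argument gives the best possible coefficient of the divergence as $\epsilon\to 0$, namely $1/k$.
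\end{abstract}

\section{Introduction}
Joint typicality is a basic test of whether several sequences were generated together \cite{cover}. Its classical analysis covers sequences which are correlated and aligned, and sequences which are independent. Graph matching leads to an intermediate case \cite{pairs,community,journal}. A wrong labeling of the vertices permutes the entries of an adjacency matrix, so the correlation is still present but links different positions. The error probability of a typicality-based matching scheme is governed by the chance that such misaligned sequences pass the test.

The main results of Shirani, Garg and Erkip \cite[Theorems 1 and 2]{source} bound this chance for pairs and for collections of i.i.d.\ sequences on finite alphabets. For pairs, their proof first reduces the permutation to a standard form. In both cases it splits the positions into classes on which the symbols are i.i.d., bounds the probability of each type in each class, and recombines the classes through a geometric mean and the convexity of divergence. Their later work \cite{journal} improves the exponents for pairs by a finer analysis of types. Exponential moments were used for permutations with few or no fixed points in \cite{pairs,source}, with separate arguments for short and long cycles.

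In this paper, we control the dependence through a single fact: each sample from the joint distribution contributes to at most $k$ positions of the $k$ permuted sequences. This gives a moment inequality in a few lines. Markov's inequality, applied with one test function, then gives the bounds for every $\epsilon$, with a logarithmic factor in the coefficient of $\epsilon$. That factor is absent from \cite{source}, and we show that it cannot be dropped in general. For $\epsilon$ below a threshold depending only on the joint distribution, we remove it and obtain the inequalities exactly as stated in \cite{source}.

The tools have precedents. The moment inequality is a case of Finner's generalization of H\"older's inequality \cite{finner}. We prove it in full, by the usual one-variable-at-a-time argument written as a supermartingale. Gavinsky, Lovett, Saks and Srinivasan \cite{readk} used entropy to prove Chernoff bounds under this kind of dependence, known as read-$k$. Derivations of such bounds from H\"older-type inequalities appear in \cite{pelekis,duppala}. Our test function is the average of a likelihood ratio and the constant one, a device familiar from maximum likelihood theory \cite{geer}. Our contribution is to show that these ideas replace the combinatorial and type-counting arguments of \cite{source}, and to repair the dependence on $\epsilon$.

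Section \ref{sec:prelim} introduces the model and the moment inequality. Sections \ref{sec:pair} and \ref{sec:coll} state the results for pairs and for collections, and Section \ref{sec:con} is a summary. The proofs are in the appendices.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. Logarithms, including those in the Kullback--Leibler divergence $D(\cdot\|\cdot)$, are to base $2$. For a distribution $R$ and a function $g$ on a finite set, $R[g]=\sum_a R(a)g(a)$. The inequality of arithmetic and geometric means is abbreviated AM--GM.

\section{Preliminaries}
\label{sec:prelim}
Let $k\geq 2$, and let $P$ be a distribution on a finite alphabet $\mathcal{Z}=\mathcal{X}_1\times\cdots\times\mathcal{X}_k$. Let $W_j=(X_{(1),j},\dots,X_{(k),j})$, $j\in[n]$, be independent samples from $P$. Their coordinates form the correlated sequences $X^n_{(1)},\dots,X^n_{(k)}$.

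\begin{Definition}[\bf Permuted Sequences]
For a permutation $\pi$ of $[n]$, put $\pi(x^n)=(x_{\pi^{-1}(i)})_{i\in[n]}$.\footnote{This is the convention used in the examples of \cite{source} and in the proof of its Theorem 2. For the opposite convention, replace every permutation by its inverse.} Given permutations $\pi_1,\dots,\pi_k$, the sequences $\pi_l(X^n_{(l)})$, $l\in[k]$, have at position $i$ the joint symbol
\[
Z_i=\big(X_{(1),\pi_1^{-1}(i)},\dots,X_{(k),\pi_k^{-1}(i)}\big).
\]
We denote the distribution of $Z_i$ by $Q_i$, and set $Q=\frac1n\sum_{i=1}^nQ_i$.
\end{Definition}

Coordinates of $Z_i$ taken from different samples are independent, so $Q_i$ is a product of at most $k$ marginals of $P$. Let $\mathcal{S}$ be the support of $P$, and let $p=\min_{a\in\mathcal{S}}P(a)$. It follows that
\begin{equation}
\label{eq:positive}
Q_i \text{ is positive on }\mathcal{S},\text{ and every nonzero value of }Q_i\text{ is at least }p^k.
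\end{equation}
We define the likelihood ratio $\rho=P/Q$ on $\mathcal{S}$, with $\rho=0$ elsewhere, and the constant
\begin{equation}
\label{eq:C}
C=\log\big(1+\max_a\rho(a)\big)\leq\log(1+p^{-k}).
\end{equation}

\begin{Definition}[\bf Strong Typicality]
For $\epsilon>0$, the set $\mathcal{A}^n_\epsilon$ consists of the sequences $z^n\in\mathcal{Z}^n$ whose type $T(a)=\frac1n|\{i:z_i=a\}|$ satisfies $|T(a)-P(a)|\leq\epsilon$ for all $a\in\mathcal{Z}$.
\end{Definition}

This is the definition used in \cite{source}. The common additional requirement that $T$ vanish outside $\mathcal{S}$ makes the set smaller, so our upper bounds also hold under it.

The next lemma is all that the upper bounds require about the dependence among the $Z_i$.

\begin{Lemma}[a case of \cite{finner}]
\label{lem:moment}
For every function $g:\mathcal{Z}\to[0,\infty)$,
\[
\mathbb{E}\prod_{i=1}^n g(Z_i)^{1/k}\leq\prod_{i=1}^nQ_i[g]^{1/k}.
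\]
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:moment}.
\end{proof}

\section{Permutations of Pairs of Sequences}
\label{sec:pair}
Take $k=2$ and $P=P_{XY}$, let $\pi_1$ be the identity, and let $\pi_2=\pi$. Then $Q_i=P_{XY}$ if $i$ is a fixed point of $\pi$, and $Q_i=P_XP_Y$ otherwise.

\begin{Theorem}
\label{th:pair}
Let $(X^n,Y^n)$ be i.i.d.\ with distribution $P_{XY}$ on a finite alphabet $\mathcal{X}\times\mathcal{Y}$. Let $\pi$ have $\alpha n$ fixed points, so that $Q=(1-\alpha)P_XP_Y+\alpha P_{XY}$. Then
\begin{equation}
\label{eq:pair}
\Pr\big((X^n,\pi(Y^n))\in\mathcal{A}^n_\epsilon\big)\leq 2^{-\frac n4\left(D(P_{XY}\|Q)-c|\mathcal{X}||\mathcal{Y}|\epsilon\right)}
\end{equation}
holds in each of the following cases:\\
i) with $c=C$, for every $\epsilon>0$;\\
ii) with $c=1$, for $0<\epsilon\leq\epsilon_0$, where $\epsilon_0>0$ depends on $P_{XY}$ but not on $n$ or $\pi$.
\end{Theorem}
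\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

Part ii) is the inequality of \cite[Theorem 1]{source} with its $O(\frac{\log n}{n})$ term equal to zero. No restriction on $\epsilon$ is stated there, but one is necessary.

\begin{Example}
\label{ex:counter}
Let $X=Y$ be Bernoulli with parameter $\theta\in(0,\frac12]$, let $\epsilon=\theta$, and let $\pi$ have exactly one fixed point. As $n\to\infty$, we have $Q\to P_XP_Y$. The type of $Z^n$ has mean $Q$. Its entries have variance $O(1/n)$, since each $Z_i$ shares a sample with at most two other symbols. Every entry of $P_{XY}-P_XP_Y$ has absolute value $\theta(1-\theta)<\epsilon$, so the left side of \eqref{eq:pair} tends to one. On the other hand,
\[
D(P_{XY}\|Q)-4c\epsilon\;\longrightarrow\; H(X)-4c\theta\;\geq\;\theta\Big(\log\frac1\theta-4c\Big).
\]
Hence \eqref{eq:pair} requires $c\geq\frac14\log\frac1\theta$, even if an $O(\frac{\log n}{n})$ term is allowed. In particular, $c=1$ fails for $\theta=\frac1{32}$. The failure persists under a small perturbation of $P_{XY}$ to a distribution with full support.
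\end{Example}

\begin{Remark}
In Example \ref{ex:counter} we have $C\to\log(1+\frac1\theta)$, so the coefficient in part i) is there within an absolute factor of the best possible. A logarithm of the likelihood ratio also appears in the $\epsilon$-term of the later bounds in \cite{journal}.
\end{Remark}

\section{Permutations of Collections of Sequences}
\label{sec:coll}
For general $k$, the number of fixed points is replaced by the following counts.

\begin{Definition}[\bf Bell Permutation Vector \cite{source}]
Let $\mathcal{P}_1,\dots,\mathcal{P}_{b_k}$ be the partitions of $[k]$. Each position $i$ determines one of them: $l$ and $l'$ lie in the same block exactly when $\pi_l^{-1}(i)=\pi_{l'}^{-1}(i)$. If $\mathcal{P}_j$ arises from $i_j$ positions for each $j$, then $(\pi_1,\dots,\pi_k)$ is an $(i_1,\dots,i_{b_k})$-Bell permutation vector.
\end{Definition}

Let $P_{\mathcal{P}_j}$ be the product of the marginals of $P$ on the blocks of $\mathcal{P}_j$. If position $i$ determines $\mathcal{P}_j$, then $Q_i=P_{\mathcal{P}_j}$.

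\begin{Theorem}
\label{th:coll}
Let $(X^n_{(l)})_{l\in[k]}$ be i.i.d.\ with distribution $P$ on a finite alphabet $\mathcal{Z}=\prod_{l\in[k]}\mathcal{X}_l$, where $k\geq2$. Let $(\pi_1,\dots,\pi_k)$ be an $(i_1,\dots,i_{b_k})$-Bell permutation vector, so that $Q=\sum_{j}\frac{i_j}{n}P_{\mathcal{P}_j}$. Then
\begin{equation}
\label{eq:coll}
\Pr\big((\pi_l(X^n_{(l)}))_{l\in[k]}\in\mathcal{A}^n_\epsilon\big)\leq 2^{-\frac n{2k}\left(D(P\|Q)-c|\mathcal{Z}|\epsilon\right)}
\end{equation}
holds in each of the following cases:\\
i) with $c=C$, for every $\epsilon>0$;\\
ii) with $c=1$, for $0<\epsilon\leq\epsilon_0$, where $\epsilon_0>0$ depends only on $p$, $k$ and $|\mathcal{Z}|$.
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

\begin{Remark}
The bound in \cite[Theorem 2]{source} has $c=1$ and the denominator $k(k-1)b_k\geq2k$. It follows from part ii) when $D(P\|Q)\geq|\mathcal{Z}|\epsilon$, and it is trivial otherwise. For $k=3$, the denominator improves from $30$ to $6$.
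\end{Remark}

We next ask how large the coefficient of the divergence can be. Optimizing the test function answers this question. The result is not needed for Theorems \ref{th:pair} and \ref{th:coll}.

\begin{Proposition}
\label{prop:sharp}
In the setting of Theorem \ref{th:coll}, let $D_\epsilon$ be the minimum of $D(R\|Q)$ over distributions $R$ with $\max_a|R(a)-P(a)|\leq\epsilon$. Then, for every $\epsilon>0$,
\[
\Pr\big((\pi_l(X^n_{(l)}))_{l\in[k]}\in\mathcal{A}^n_\epsilon\big)\leq2^{-\frac nkD_\epsilon}.
\]
\end{Proposition}
\begin{proof}
See Appendix \ref{ap:sharp}.
\end{proof}

For fixed $Q$, we have $D_\epsilon\to D(P\|Q)$ as $\epsilon\to0$. No coefficient larger than $1/k$ is valid for all distributions and permutations, as the next example shows.

\begin{Example}
Let all $k$ sequences equal the same sequence of $n$ fair bits, where $k$ divides $n$. Let $\sigma$ consist of $n/k$ disjoint cycles of length $k$, and put $\pi_l=\sigma^{l-1}$. Then $Q$ is uniform on $\{0,1\}^k$, and $D(P\|Q)=k-1$. The bits are constant on every cycle with probability $2^{-n(k-1)/k}$. Conditioned on this event, the permuted sequences are typical with probability tending to one, by the law of large numbers. For each fixed $\epsilon>0$, the probability of typicality is therefore at least $(1-o(1))2^{-\frac nkD(P\|Q)}$.
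\end{Example}

\begin{Remark}
For pairs, the limiting exponent is $\frac12D(P_{XY}\|Q)$. This is at least the exponent $E_\alpha$ of \cite[Theorem 1]{journal}, as one sees by taking $\underline{t}'_X=P_X$ in the minimum which defines $E_\alpha$. The exponent of \cite[Theorem 2]{journal} can be larger for $\alpha$ near one, and we do not claim to recover it.
\end{Remark}

\section{Conclusion}
\label{sec:con}
We have derived the typicality bounds of \cite{source} for pairs and collections of i.i.d.\ sequences on finite alphabets from one elementary moment inequality. They hold in their original form for small $\epsilon$, uniformly in the length and the permutations, and with a corrected coefficient of $\epsilon$ in general. The same inequality gives the optimal coefficient $1/k$ of the divergence as $\epsilon\to0$.

\appendices

\section{Proof of Lemma \ref{lem:moment}}
\label{ap:moment}
By continuity, we may assume that $g>0$. Reveal the samples one at a time. For $0\leq j\leq n$, put
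\[
F_{i,j}=\mathbb{E}\big(g(Z_i)\mid W^j\big),\qquad M_j=\prod_{i=1}^nF_{i,j}^{1/k}.
\]
The sample $W_j$ enters $Z_i$ only if $i$ belongs to $\mathcal{I}_j=\{\pi_1(j),\dots,\pi_k(j)\}$. For every other $i$, independence of the samples gives $F_{i,j}=F_{i,j-1}$. Apply AM--GM to the remaining ratios, padded with ones to make $k$ numbers:
\[
\frac{M_j}{M_{j-1}}=\prod_{i\in\mathcal{I}_j}\Big(\frac{F_{i,j}}{F_{i,j-1}}\Big)^{1/k}\leq1+\frac1k\sum_{i\in\mathcal{I}_j}\Big(\frac{F_{i,j}}{F_{i,j-1}}-1\Big).
\]
Given $W^{j-1}$, each term of the sum has mean zero. Thus $\mathbb{E}M_j\leq\mathbb{E}M_{j-1}$ for every $j\in[n]$, and so $\mathbb{E}M_n\leq M_0$. This is the claim. \hfill$\square$

\section{Proof of Theorems \ref{th:pair} and \ref{th:coll}}
\label{ap:main}
Theorem \ref{th:pair} is the case $k=2$ of Theorem \ref{th:coll}, so we prove the latter. Write $\mathcal{E}=\{Z^n\in\mathcal{A}^n_\epsilon\}$ and $D=D(P\|Q)$, and let $T$ be the type of $Z^n$.

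\textit{Part i).} Let $g$ be a positive function on $\mathcal{Z}$, and let $\mu$ be the average of the largest and smallest values of $\log g$. On $\mathcal{E}$,
\[
P[\log g]-T[\log g]=\sum_a\big(P(a)-T(a)\big)\big(\log g(a)-\mu\big)\leq\frac{|\mathcal{Z}|\epsilon}{2}\log\frac{\max g}{\min g}.
\]
Since $\prod_ig(Z_i)^{1/k}=2^{\frac nkT[\log g]}$, Markov's inequality and Lemma \ref{lem:moment} give
\begin{equation}
\label{eq:markov}
\Pr(\mathcal{E})\leq2^{-\frac n{2k}\left(2P[\log g]-|\mathcal{Z}|\epsilon\log\frac{\max g}{\min g}\right)}
\qquad\text{whenever }\prod_{i=1}^nQ_i[g]\leq1.
\end{equation}
We apply this to the test function
\[
f=\frac{1+\rho}{2}.
\]
By AM--GM, $\prod_iQ_i[f]\leq Q[f]^n=1$. Since $f\geq\frac12$, we have $\log\frac{\max f}{\min f}\leq C$. Finally, the identity $f^2=\rho+(f-1)^2$ gives
\[
2P[\log f]=D+G,\qquad\text{where}\quad G=\sum_{a\in\mathcal{S}}P(a)\log\Big(1+\frac{(f(a)-1)^2}{\rho(a)}\Big)\geq0.
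\]
Therefore
\begin{equation}
\label{eq:gain}
\Pr(\mathcal{E})\leq2^{-\frac n{2k}\left(D+G-C|\mathcal{Z}|\epsilon\right)},
\end{equation}
which proves part i).

\textit{Part ii).} We have $G>0$ unless $Q=P$, in which case the claim is trivial. So for each fixed $Q$, inequality \eqref{eq:gain} already gives the claim for all small $\epsilon$. It remains to make the threshold independent of $Q$. Set
\[
\eta=\frac{p^k}{48},\qquad\epsilon_0=\frac{p\log(1+4\eta^2p^k)}{|\mathcal{Z}|\log(1+p^{-k})}.
\]

Suppose first that $|f(a)-1|>2\eta$ for some $a\in\mathcal{S}$. Since $\rho\leq p^{-k}$, the term of $G$ indexed by $a$, together with \eqref{eq:C}, gives $G\geq p\log(1+4\eta^2p^k)\geq C|\mathcal{Z}|\epsilon_0$. The claim then follows from \eqref{eq:gain}.

Otherwise, $|f-1|\leq2\eta$ on $\mathcal{S}$. Outside $\mathcal{S}$ we have $f=\frac12$. Raise this value to $\frac12+\eta$, and call the resulting function $g$. All values of $g$ lie in $[\frac12+\eta,1+2\eta]$, so $\log\frac{\max g}{\min g}\leq1$. Also, $2P[\log g]=2P[\log f]\geq D$. By \eqref{eq:markov}, it suffices to show that $\prod_iQ_i[g]\leq1$.

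Put $t_i=1-Q_i[f]$ and $s_i=Q_i(\mathcal{Z}\setminus\mathcal{S})$. Since $\sum_it_i=0$, it is enough to check that
\[
Q_i[g]=1-t_i+\eta s_i\leq e^{-t_i}.
\]
This is clear if $s_i=0$. If $s_i>0$, then $s_i\geq48\eta$ by \eqref{eq:positive}, and hence $\frac12\geq t_i\geq\frac{s_i}2-2\eta\geq\frac{s_i}4$. Thus $\eta s_i\leq s_i^2/48\leq t_i^2/3$. The inequality $1-t+t^2/3\leq e^{-t}$, valid for $0\leq t\leq1$, finishes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:sharp}}
\label{ap:sharp}
We use the optimality condition for Csisz\'ar's information projection \cite{csiszar}, and include its derivation. Let $\mathcal{B}$ be the set of distributions $R$ which vanish wherever $Q$ does and satisfy $\max_a|R(a)-P(a)|\leq\epsilon$. This set is compact and convex, and it contains $P$. Let $R^*\in\mathcal{B}$ attain $D_\epsilon$. Put $g=R^*/Q$ on the support of $Q$, and $g=0$ elsewhere.

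For $R\in\mathcal{B}$, the right derivative of $t\mapsto D((1-t)R^*+tR\,\|\,Q)$ at $t=0$ is $R[\log g]-D_\epsilon$. Here $0\log0=0$, and the derivative is $-\infty$ if $R$ gives mass to a zero of $R^*$. Minimality of $R^*$ makes this derivative nonnegative, so $R[\log g]\geq D_\epsilon$.

On the event $\{Z^n\in\mathcal{A}^n_\epsilon\}$, the type of $Z^n$ lies in $\mathcal{B}$ almost surely, and hence $\prod_ig(Z_i)^{1/k}\geq2^{\frac nkD_\epsilon}$. By Lemma \ref{lem:moment} and AM--GM, this product has expectation at most $Q[g]^{n/k}=1$. Markov's inequality gives the result. \hfill$\square$

\end{document}
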